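# Regret-optimal Gradient Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient equilibrium asks an online learner to keep the sum of its gradients small. For the squared and logistic losses, this means staying unbiased on every data sequence. Gradient descent keeps the sum below a budget $D$ with regret of order $T/D$, and it was not known whether this cost is necessary for curved losses. We determine the optimal trade-off. For smooth, strongly convex losses in any dimension, in normalized units, the minimax regret against an arbitrary reference predictor is asymptotically $\pi^2T/(8D^2)$. It is attained by Riccati-Corrected Prediction (RCP), a deterministic method with one gradient query per round. We also find the exact constant for regularly growing budgets, the order of the static regret for nondecreasing budgets, and the exact constant for the logarithmic loss. Every method that is linear in past gradients has regret $\Omega(T/D)$.

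## 1 Introduction

A deployed predictor can develop systematic errors when its data drift. An online correction should remove these errors without assumptions on the drift, and it should keep the accuracy of the original predictor.

Angelopoulos et al. (2025) formalized the first requirement as *gradient equilibrium*: the average gradient along the played sequence tends to zero. Depending on the loss, this expresses unbiased regression, unbiased probability forecasts, or long-run coverage. They showed that gradient descent with a constant step size achieves it under broad conditions. They also showed that equilibrium and sublinear regret do not imply each other.

This leaves open how much regret a given rate of equilibrium costs. A step size of order $1/D$ keeps the gradient sum below $D$, with regret $O(T/D)$. On strongly convex losses, step sizes $1/t$ give logarithmic regret (Hazan et al., 2007), but the gradient sum can then grow linearly. Approachability and defensive forecasting can combine several objectives, but their standard guarantees stop at gradient sums of order $\sqrt T$.

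We settle the question for smooth, strongly convex losses with *Riccati-Corrected Prediction (RCP)*. It shifts a reference prediction by a nonlinear function of the gradient sum. The shift is weak well inside the budget and steep near its boundary. The curvature of the loss pays for the steep part on every sequence. Our contributions are as follows.

- We prove that gradient descent with any prescribed step sizes, and every other linear method, has regret $\Omega(T/D)$ under budget $D$.
- We prove that RCP meets time-varying budgets $D_t$ with regret $O(\sum_tD_t^{-2})$, independently of the dimension. In particular, logarithmic regret is compatible with an average gradient of $O(t^{-1/2})$ at all times.
- We prove matching lower bounds for randomized learners. The leading constant is $\pi^2/8$ for regular budgets below the square-root scale, and an explicit eigenvalue at that scale.
- We obtain the sharp rate $\pi^2T/(32D^2)$ for debiasing probability forecasts under the logarithmic loss.

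## 2 Background

### 2.1 Problem Setup

In round $t$, the learner sees a reference point $m_t\in\mathbb R^d$, such as the output of a black-box model or of another online algorithm. It plays $\theta_t\in\mathbb R^d$, and then a loss $\ell_t$ is revealed. Write
$$g_t=\nabla\ell_t(\theta_t),\qquad S_t=\sum_{s\le t}g_s,\qquad R_T=\sum_{t\le T}\big[\ell_t(\theta_t)-\ell_t(m_t)\big].$$

A sequence $(m_t,\ell_t)$ is *admissible* if each $\ell_t$ is $\mu$-strongly convex and $L$-smooth, with $\|\nabla\ell_t(m_t)\|\le G$. We measure points, gradients and losses in units of $G/\mu$, $G$ and $G^2/\mu$. Thus $\mu=G=1$ and $L=\kappa\ge1$ from now on.

A *budget* is a nondecreasing sequence $D_t>0$. A learner *meets* it if, on every admissible sequence, almost surely
$$\|S_t\|\le D_t\qquad\text{for all }t\le T. \tag{1}$$
A budget $D_t=o(t)$ gives gradient equilibrium at rate $D_t/t$. Our goal is to determine
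$$V_T=\inf_{\text{learners meeting (1)}}\ \sup_{\text{admissible sequences}}\mathbb E R_T .$$

Our upper bounds use deterministic learners that do not know $T$, so they also hold against adaptive adversaries. Our lower bounds allow randomization, full information and knowledge of $T$.

### 2.2 Equilibrium Guarantees for Sequential Data

Long-run coverage in online conformal prediction (Gibbs and Candès, 2021; Angelopoulos et al., 2024) is gradient equilibrium for the quantile loss. Lee et al. (2026) show that gradient equilibrium is equivalent to Blackwell approachability.

We use an architecture from the conformal literature: accumulate feedback at the played point, and add a forecast that is not itself accumulated. Angelopoulos et al. (2023) prove coverage for such a scheme with saturating integrators, including a tangent. Hu et al. (2026) use it with an optimistic term, and bound regret and coverage in one inequality. Our contribution is the feedback law that makes this architecture minimax optimal for curved losses.

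The closest trade-off results are those of Gui et al. (2026) and Liang et al. (2026), the latter with an algorithm called BarrierCP. They trade worst-case long-run coverage against training-conditional coverage on i.i.d. data. See also Liu (2026) on hard coverage constraints. In our problem both objectives are adversarial, and the gradients are vectors.

### 2.3 Controlled Random Walks

Against random signs, our problem becomes that of confining a random walk at quadratic cost. Qiao and Zheng (2024) study such a walk with a terminal penalty. They observe heuristically that a drift of size $\epsilon$ confines it to scale $1/\epsilon$ at cost $T\epsilon^2$.

For diffusions, a logarithmic transformation relates confinement costs to exit probabilities (Fleming, 1978; Lasry and Lions, 1989). The eigenvalue problem for square-root boundaries is due to Breiman (1967). We use these classical potentials. We show that their stochastic cost is attainable on every admissible sequence, with unknown losses and in every dimension.

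## 3 Method and Theory

### 3.1 Riccati-Corrected Prediction

We first show that tuning gradient descent cannot improve on $T/D$. Consider the scalar instance
$$m_t=0,\qquad \ell_t(\theta)=\tfrac12(\theta-y_t)^2,\qquad y_t\in\{-1,1\}. \tag{2}$$
Call a learner *linear* if $\theta_t$ is an affine function of $g_1,\dots,g_{t-1}$ with coefficients fixed in advance. This includes prescribed step-size schedules, momentum, last-gradient optimism and linear PID control.

**Proposition 1.** *If a linear learner satisfies (1) on all instances (2), and $T\ge18D_T$, then $R_T\ge T/(288D_T)$ on one of them.*

A heuristic calculation indicates a better rule. In one dimension, play $\theta_t=m_t-\Phi'(S_{t-1})$ for a convex potential $\Phi$. By strong convexity, the regret of a round plus the change in $\Phi$ is at most about $\frac12\Phi''-\frac12(\Phi')^2$. Making this a constant $\lambda$ gives a Riccati equation, solved by $\Phi'(s)=\sqrt{2\lambda}\tan(\sqrt{2\lambda}\,s)$. Placing its pole at $D$ gives $\lambda=\pi^2/(8D^2)$.

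To include growing budgets, define for $c\ge0$
$$\lambda_c=\min_{0\ne f\in H_0^1(-1,1)}\frac{\frac12\int_{-1}^1f'(x)^2e^{-c^2x^2/2}\,dx}{\int_{-1}^1f(x)^2e^{-c^2x^2/2}\,dx}. \tag{3}$$
By Sturm–Liouville theory, $\lambda_c>0$. The minimizer with $f(0)=1$ is unique, even, smooth and positive on $(-1,1)$, and it solves $f''-c^2xf'=-2\lambda_cf$. Hence $u=-f'/f$ satisfies
$$u'=2\lambda_c+c^2xu+u^2,\qquad u(0)=0. \tag{4}$$
For example, $\lambda_0=\pi^2/8$ with $f(x)=\cos(\pi x/2)$, and $\lambda_1=1$ with $f(x)=1-x^2$.

Let $w:[0,\infty)\to[0,1)$ be the inverse of $u$, and put
$$Q(p)=2\lambda_c+c^2p\,w(p)+p^2,\qquad \Lambda=\sup_{p\ge0}\big(\sqrt Q\,\big)'(p).$$
Lemma 2 shows that these are well defined. For $c=0$ we have $w(p)=\frac2\pi\arctan\frac{2p}\pi$ and $\Lambda=1$.

A discrete step could jump over the pole of $u$. Algorithm 1 therefore adds a linear term, which caps the slope of the feedback at $1/K$.

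> **Algorithm 1: Riccati-Corrected Prediction**
>
> **Require:** $c\ge0$ and $\varepsilon\in(0,1]$. Set $a=(1+\varepsilon)^4$, $K=(2\Lambda\kappa/\varepsilon)^2$ and $S_0=0$. Take radii $b_t>0$ with $b_t^2-b_{t-1}^2\ge ac^2$ for $t\ge2$.
>
> **For** $t=1,2,\dots$
> 1. Observe $m_t$.
> 2. Find the unique $r_t\ge0$ with $b_t\,w(b_tr_t/a)+Kr_t=\|S_{t-1}\|$.
> 3. Set $v_t=r_tS_{t-1}/\|S_{t-1}\|$, or $v_t=0$ if $S_{t-1}=0$.
> 4. Play $\theta_t=m_t-v_t$ and set $S_t=S_{t-1}+\nabla\ell_t(\theta_t)$.

Each round takes one gradient, $O(d)$ arithmetic operations and one monotone scalar equation. With $c=0$, any positive nondecreasing radii are allowed.

### 3.2 Connection with FTRL

The correction $v_t$ is a follow-the-regularized-leader (FTRL) iterate. Define
$$\Psi_t(v)=a\int_0^{b_t\|v\|/a}w(p)\,dp+\frac K2\|v\|^2,\qquad \Phi_t(S)=\max_v\{\langle S,v\rangle-\Psi_t(v)\}\ge0 .$$
Steps 2 and 3 say that $\nabla\Psi_t(v_t)=S_{t-1}$. So $v_t$ attains the maximum in $\Phi_t(S_{t-1})$.

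The regularizer loses curvature as $\|v\|$ grows, which makes FTRL less stable. Equation (4) matches this loss of stability to two gains, one from strong convexity and one from the growth of $b_t$.

**Theorem 1.** *On every admissible sequence and for every $T$, Algorithm 1 satisfies*
$$R_T+\Phi_T(S_T)\le(1+\varepsilon)^8\lambda_c\sum_{t=1}^Tb_t^{-2}.$$

Since $\Phi_T\ge0$, any bound on the cumulative loss of the reference predictor passes to RCP with this additive term.

### 3.3 Equilibrium Guarantees and Optimality

We first bound the gradient sum. All proofs are in Appendix B.

**Proposition 2.** *On every admissible sequence, Algorithm 1 satisfies $\|S_t\|\le b_t+K$ for all $t$.*

The eigenvalue in Theorem 1 also limits every other learner.

**Theorem 2.** *For $c\ge0$ and $\varepsilon\in(0,1)$ there is $C=C(c,\varepsilon)$ with the following property. Let $B_t>0$ satisfy $B_{t_0}\ge C$ and $0\le B_t^2-B_{t-1}^2\le c^2$ for $t_0<t\le T$. Consider (2) with independent uniform signs. Any learner with $|S_t|\le(1-\varepsilon)B_t$ almost surely for $t_0\le t\le T$ has*
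$$\mathbb ER_T=\frac12\sum_{t=1}^T\mathbb E\theta_t^2\ \ge\ (1-\varepsilon)\lambda_c\sum_{t=t_0+1}^TB_t^{-2}-C .$$

Together, these results determine the trade-off.

**Theorem 3.** *Fix $\kappa\ge1$, any dimension $d\ge1$, and a budget with $D_1\ge\kappa$.*

*(a) With $C_\kappa$ depending only on $\kappa$,*
$$\frac1{16}\sum_{t=2}^TD_t^{-2}-\frac14\log_2T\ \le\ V_T\ \le\ C_\kappa\sum_{t=1}^TD_t^{-2}.$$
*The lower bound holds even if (1) is weakened to $\mathbb E\|S_t\|^2\le D_t^2$.*

*(b) If $D_t\equiv D$, then as $D\to\infty$ and $T/D^2\to\infty$,*
$$V_T=(1+o(1))\frac{\pi^2T}{8D^2}.$$

*(c) If $D_t\to\infty$ and $D_t^2-D_{t-1}^2\to c^2<\infty$, then as $T\to\infty$,*
$$V_T=(\lambda_c+o(1))\sum_{t=1}^TD_t^{-2}.$$

In the original units, the value in (b) is $\pi^2G^4T/(8\mu D^2)$. The leading term depends on neither the dimension nor the smoothness constant.

## 4 Applications

### 4.1 Debiasing Regression Models

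Let $\ell_t(\theta)=\frac12\|\theta-y_t\|^2$, and let the model's predictions satisfy $\|m_t-y_t\|\le1$. Then $\kappa=1$, $S_t$ is the cumulative bias, and $R_T$ is the accuracy lost by debiasing. Proposition 1 and Theorem 3 give the following comparison.

| Budget $D_t$ | Regret of any linear method | Minimax regret |
|---|---|---|
| $D$, with $1\ll D\ll\sqrt T$ | $\Omega(T/D)$ | $\sim\pi^2T/(8D^2)$ |
| $t^\beta$, $0<\beta<1/2$ | $\Omega(T^{1-\beta})$ | $\sim\pi^2T^{1-2\beta}/(8-16\beta)$ |
| $\sqrt t$ | $\Omega(\sqrt T)$ | $\sim\log T$ |
| $t^\beta$, $1/2<\beta<1$ | $\Omega(T^{1-\beta})$ | $O(1)$ |

### 4.2 Static Regret

We now let the learner generate its own reference points and compete with the best fixed point in hindsight.

**Corollary 1.** *Consider $1$-strongly convex, $\kappa$-smooth losses with $\|\nabla\ell_t(0)\|\le1$, and any budget with $D_1\ge\kappa(1+\kappa)$. Subject to (1), the minimax value of $\sum_t\ell_t(\theta_t)-\min_\theta\sum_t\ell_t(\theta)$ is*
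$$\Theta_\kappa\Big(\log T+\sum_{t=1}^TD_t^{-2}\Big).$$

Thus such a budget permits logarithmic regret exactly when $\sum_{t\le T}D_t^{-2}=O(\log T)$.

### 4.3 Debiasing Probability Forecasts

Let $y_t\in\{0,1\}$. The learner sees an arbitrary $q_t\in(0,1)$ and forecasts $p_t\in(0,1)$. The gradient of the logarithmic loss in the logit is $p_t-y_t$. This loss is not strongly convex in the logit, so Theorem 3 does not apply. We instead combine the cosine potential with the intermediate-value argument of defensive forecasting (Vovk et al., 2005; Vovk, 2007).

**Theorem 4.** *For $D\ge5$, a deterministic forecaster keeps $|\sum_{s\le t}(p_s-y_s)|\le D$ for all $t$ and all sequences. For every $T$, its logarithmic loss exceeds that of $(q_t)$ by at most*
$$\big(1+O(D^{-1/2})\big)\frac{\pi^2T}{32D^2}.$$
*The constant $\pi^2/32$ is optimal as $D\to\infty$ and $T/D^2\to\infty$, even for randomized forecasters.*

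## 5 Conclusions

For smooth, strongly convex losses, gradient equilibrium costs order $D_t^{-2}$ regret per round, while linear methods pay order $1/D_T$ on average. RCP attains the optimal leading constant for constant and regularly growing budgets. For irregular budgets and for static regret, our bounds do not identify the constant. RCP needs bounds on $\mu$, $L$ and $G$, and our results do not cover losses without curvature, such as the quantile loss.

## A Discussion of a Single Known Horizon

The polynomial cost comes from requiring (1) at all times. Suppose we only require $\|S_T\|\le N$ at one known time $T$, where $N\ge8\kappa^2$. Set $n_t=N+1+T-t$ and play $\theta_t=m_t-v_t$ with $v_t=2S_{t-1}/n_t$.

Lemma 1(iii) below, with $k=n_t/2$, gives $\|S_t\|\le(1-2/n_t)\|S_{t-1}\|+1$. By induction $\|S_t\|\le n_{t+1}$, so $\|S_T\|\le N$.

Lemma 1(i) and summation by parts give
$$R_T\le\sum_t\Big[\frac{\|S_{t-1}\|^2-\|S_t\|^2+\|g_t\|^2}{n_t}-\frac{\|v_t\|^2}2\Big]\le\sum_t\Big[\frac{\|g_t\|^2}{n_t}-\frac{\|v_t\|^2}4\Big].$$
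Since $\|g_t\|^2\le2+2\kappa^2\|v_t\|^2$, this is at most $2\log(1+T/N)$.

## B Proofs

### B.1 Two Lemmas

**Lemma 1.** *Let $(m,\ell)$ be admissible, $\theta=m-v$, $r=\|v\|$ and $g=\nabla\ell(\theta)$. Then:*

*(i) $\ell(\theta)-\ell(m)\le-\langle g,v\rangle-r^2/2$;*

*(ii) $\|g\|\le1+\kappa r$;*

*(iii) $\|kv+g\|\le(k-1)r+1$ for every $k\ge\kappa$.*

*Proof.* Part (i) is strong convexity and part (ii) is smoothness. For (iii), let $F(x)=\frac k2\|x\|^2-\ell(x)$. Both $F$ and $\frac{k-1}2\|x\|^2-F$ are convex, so $\nabla F$ is $(k-1)$-Lipschitz. Now use $kv+g=\nabla F(m)-\nabla F(\theta)+\nabla\ell(m)$. ∎

**Lemma 2.** *The map $c\mapsto\lambda_c$ is continuous. The function $w$ is well defined, increasing and concave, with $w(0)=0$ and $w'=1/Q$. Moreover, $1\le\Lambda<\infty$.*

*Proof.* Comparing the weights in (3) gives $|\log\lambda_c-\log\lambda_{c'}|\le|c^2-c'^2|/2$.

By (4), $u'>0$ at every zero of $u$, so $u>0$ on $(0,1)$. There we have $u'>0$ and $u''=c^2u+c^2xu'+2uu'\ge0$. Since $f(1)=0$, uniqueness for the linear equation gives $f'(1)\ne0$. Hence $u(x)\to\infty$ as $x\to1$. Thus $u$ is an increasing convex bijection from $[0,1)$ to $[0,\infty)$, and the claims about $w$ follow from (4).

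Finally, $Q'=c^2w+c^2p/Q+2p$ and $Q\ge2\lambda_c+p^2$, so $Q'/(2\sqrt Q)$ is nonnegative and bounded. The inequality $\sqrt{Q(p)}\ge p$ forces $\Lambda\ge1$. ∎

### B.2 Proof of Proposition 1

Write $D=D_T$. Since $g_t=\theta_t-y_t$, induction gives $\theta_t=\alpha_{t,0}+\sum_{1\le s<t}\alpha_{t,s}y_s$ with fixed coefficients. Therefore
$$S_t=\text{const}-\sum_{s\le t}\gamma_{t,s}y_s,\qquad \gamma_{t,s}=1-\sum_{j=s+1}^t\alpha_{j,s}.$$
Maximizing $|S_t|$ over the signs gives $\sum_s|\gamma_{t,s}|\le D$. In particular $D\ge1$, and at most $2DT$ pairs $(t,s)$ have $\gamma_{t,s}>1/2$.

Let $n=\lceil8D\rceil\le9D$, so that $n\le T/2$. At most $2DT/n\le T/4$ indices $s\le T-n$ have $\gamma_{t,s}>1/2$ for all $t\in[s,s+n]$. At least $T/4$ indices $s\le T-n$ remain. For each of them, at most $n$ coefficients $\alpha_{j,s}$ sum to at least $1/2$. Cauchy–Schwarz then gives $\sum_j\alpha_{j,s}^2\ge1/(4n)$.

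Under independent uniform signs,
$$\mathbb ER_T=\frac12\sum_t\mathbb E\theta_t^2\ge\frac12\sum_{1\le s<t\le T}\alpha_{t,s}^2\ge\frac T{32n}\ge\frac T{288D}.\qquad∎$$

### B.3 Proof of Theorem 1

Fix $t$ and drop its index from $v,r,g,b$. Put $p=br/a$. Let $\mathcal B$ be the Bregman divergence of $\Psi_t$, and define the concave function
$$J(z)=\langle g,z-v\rangle-\mathcal B(z,v).$$
Since $\nabla\Psi_t(v)=S_{t-1}$,
$$\Phi_t(S_t)=\Phi_t(S_{t-1})+\langle g,v\rangle+\max_zJ(z). \tag{5}$$

**Step 1: curvature of the regularizer.** At a point $z\neq0$, write $p_z=b\|z\|/a$. The Hessian of $\Psi_t$ has radial eigenvalue $(b^2/a)w'(p_z)+K$ and tangential eigenvalue $(b^2/a)w(p_z)/p_z+K$. Concavity gives $w(p_z)/p_z\ge w'(p_z)$. Hence, also at $z=0$ by continuity,
$$\nabla^2\Psi_t(z)\succeq\Big(\frac{b^2}{aQ(p_z)}+K\Big)I. \tag{6}$$

**Step 2: stability.** We claim that
$$\max_zJ(z)\le\frac{a^2Q(p)}{2b^2}=\frac{a^2\lambda_c}{b^2}+\frac{a^2c^2p\,w(p)}{2b^2}+\frac{r^2}2. \tag{7}$$

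Suppose first that $r\ge\varepsilon/\kappa$. Lemma 1(ii) gives $\|g\|\le2\kappa r/\varepsilon\le\sqrt K\,r$. By (6), $\max J\le\|g\|^2/(2K)\le r^2/2$, which implies (7).

Now suppose that $r<\varepsilon/\kappa$, so $\|g\|\le1+\varepsilon$. Set
$$h=\frac{b^2}{aQ(p)},\qquad \Delta=\frac{\varepsilon a\sqrt{Q(p)}}{\Lambda b},\qquad \sigma=\frac h{(1+\varepsilon)^2}+K .$$
If $\|z-v\|\le\Delta$, then $|p_z-p|\le\varepsilon\sqrt{Q(p)}/\Lambda$, so $Q(p_z)\le(1+\varepsilon)^2Q(p)$. On this ball, (6) gives
$$J(z)\le\|g\|\,\|z-v\|-\frac\sigma2\|z-v\|^2.$$
By the AM–GM inequality,
$$\sigma\Delta\ge\frac{2\sqrt{hK}}{1+\varepsilon}\,\Delta=\frac{2\varepsilon\sqrt{aK}}{(1+\varepsilon)\Lambda}=4\kappa(1+\varepsilon)>2\|g\|.$$
So $J<0$ on the boundary of the ball. Since $J$ is concave and $J(v)=0$, it is also negative outside the ball. Therefore
$$\max J\le\frac{\|g\|^2}{2\sigma}\le\frac{(1+\varepsilon)^4}{2h}=\frac{a^2Q(p)}{2b^2}.$$

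**Step 3: growth of the radius.** For $t\ge2$, let $\rho=b_{t-1}/b$, so that $1-\rho^2\ge ac^2/b^2$. Use $v$ as a candidate in the definition of $\Phi_{t-1}(S_{t-1})$. Since $w(s)\ge s\,w(p)/p$ for $0<s\le p$,
$$\Phi_{t-1}(S_{t-1})-\Phi_t(S_{t-1})\ge\Psi_t(v)-\Psi_{t-1}(v)=a\int_{\rho p}^pw(s)\,ds\ge\frac{a^2c^2p\,w(p)}{2b^2}. \tag{8}$$
For $t=1$ we have $p=0$, and the outer inequality holds with $\Phi_0(S_0):=0$.

Combining Lemma 1(i), (5), (7) and (8) gives
$$\ell_t(\theta_t)-\ell_t(m_t)+\Phi_t(S_t)-\Phi_{t-1}(S_{t-1})\le a^2\lambda_c/b_t^2 .$$
Summing over $t$ proves the theorem. ∎

### B.4 Proof of Proposition 2

By steps 2 and 3 of the algorithm, $S_{t-1}=z+Kv_t$ with $\|z\|=\|S_{t-1}\|-Kr_t<b_t$. Lemma 1(iii) gives
$$\|S_t\|\le\|z\|+(K-1)r_t+1=\|S_{t-1}\|+1-r_t .$$
If $r_t\le1$, the middle expression is at most $b_t+K$. Otherwise $\|S_t\|\le\|S_{t-1}\|$. Since $b_t$ is nondecreasing, the claim follows by induction. ∎

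### B.5 Proof of Theorem 2

The regret of round $t$ is $\theta_t^2/2-\theta_ty_t$, and $y_t$ is independent of $\theta_t$. This gives the identity.

Let $\varphi=-\log f$. It is even, convex and nonnegative, with $\varphi'=u$. On $[-1+\varepsilon/2,1-\varepsilon/2]$, it is bounded together with its first four derivatives. Constants in $O(\cdot)$ below depend only on $c$ and $\varepsilon$.

Fix $t>t_0$. Put $\delta=1/B_t\le1/C$ and $x=\delta S_{t-1}$, so that $|x|\le1-\varepsilon$. Take $C$ large enough that $\delta\le\varepsilon/2$ and $c\delta\le1/2$. Convexity gives
$$\varphi(S_t/B_t)\ge\varphi(x-\delta y_t)+\delta\theta_t\,u(x-\delta y_t).$$
Let $\mathbb E_y$ average over $y_t$ only. Add $\theta_t^2/2$, average, and minimize the right side over $\theta_t$. Taylor's theorem and (4) then give
$$\begin{aligned}\tfrac12\theta_t^2+\mathbb E_y\varphi(S_t/B_t)&\ge\mathbb E_y\varphi(x-\delta y_t)-\tfrac12\delta^2\big(\mathbb E_yu(x-\delta y_t)\big)^2\\&=\varphi(x)+\tfrac12\delta^2\big(u'(x)-u(x)^2\big)+O(\delta^4)\\&=\varphi(x)+\lambda_c\delta^2+\tfrac12c^2\delta^2xu(x)+O(\delta^4).\end{aligned}$$

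Next, $1\le B_t/B_{t-1}\le(1-c^2\delta^2)^{-1/2}=1+c^2\delta^2/2+O(\delta^4)$. Since $xu(x)\ge0$,
$$\varphi(S_{t-1}/B_{t-1})\le\varphi(x)+\tfrac12c^2\delta^2xu(x)+O(\delta^4).$$
For large enough $C$, subtracting gives
$$\tfrac12\theta_t^2+\mathbb E_y\varphi(S_t/B_t)-\varphi(S_{t-1}/B_{t-1})\ge(1-\varepsilon)\lambda_cB_t^{-2}.$$
Take expectations and sum over $t>t_0$. The potential terms telescope to at most $\varphi(1-\varepsilon)$, which we may assume is at most $C$. ∎

### B.6 Proof of Theorem 3

**Lower bounds.** Take $m_t=0$ and $\ell_t(\theta)=\frac12\|\theta-y_te\|^2$, with a fixed unit vector $e$ and independent uniform signs. Projecting the plays onto $e$ increases neither the regret nor $\|S_t\|$. It therefore suffices to consider (2).

For (a), take a block $(2^{j-1},2^j]$ with $1\le j\le\log_2T$, and let $\bar D=D_{2^j}$. In this block,
$$\mathbb ES_t^2-\mathbb ES_{t-1}^2\ge1+2\mathbb E[S_{t-1}\theta_t]\ge1-2\bar D\sqrt{\mathbb E\theta_t^2}\ge\tfrac12-2\bar D^2\,\mathbb E\theta_t^2 .$$
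The left sides sum to at most $\bar D^2$. So the block contributes at least $2^j/(16\bar D^2)-1/4$ to $\frac12\sum_t\mathbb E\theta_t^2$. Sum over $j$, using $2^jD_{2^j}^{-2}\ge\sum_{2^j\le t<2^{j+1}}D_t^{-2}$.

For (b), apply Theorem 2 with $c=0$, $t_0=0$ and $B_t=D/(1-\varepsilon)$.

For (c), apply it with $B_t=D_t/(1-\varepsilon)$, parameter $c/(1-\varepsilon)+\varepsilon$, and a large fixed $t_0$. Here $D_t^2=O(t)$, so $\sum_tD_t^{-2}$ diverges and additive constants are negligible.

In both (b) and (c), let $\varepsilon\to0$, using the continuity in Lemma 2.

**Upper bounds.** For (b), let $D>64\kappa^2$. Take $c=0$ and $\varepsilon=(\kappa^2/D)^{1/3}$, so that $K=4\varepsilon D$. With $b_t=D-K$, Proposition 2 and Theorem 1 give
$$V_T\le\frac{(1+\varepsilon)^8}{(1-4\varepsilon)^2}\cdot\frac{\pi^2T}{8D^2}.$$

For (a) and (c), we use an initial phase in which $\theta_t=m_t-S_{t-1}/\kappa$. Lemma 1(iii) gives $\|S_t\|\le(1-1/\kappa)\|S_{t-1}\|+1$, so $\|S_t\|\le\kappa\le D_t$ in this phase. The correction has norm at most $1$, so by smoothness each round has regret at most $1+\kappa/2$.

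After this phase, we start Algorithm 1 with a fresh gradient sum and $b_t=D_t-K-\kappa$. Proposition 2 and the triangle inequality give (1).

For (a), use $c=0$ and $\varepsilon=1$, so $K=4\kappa^2$. End the initial phase once $D_t\ge2(K+\kappa)$. Each earlier round costs $O_\kappa(D_t^{-2})$. Later rounds have $b_t\ge D_t/2$, and Theorem 1 applies.

For (c), fix $\varepsilon$ and run the algorithm with parameter $c/a$. Since $D_t-D_{t-1}\to0$, we have $b_t^2-b_{t-1}^2\to c^2$. After a fixed number of rounds, the radii are positive and satisfy $b_t^2-b_{t-1}^2\ge c^2/a$, as required. When $c=0$, this follows from monotonicity. End the initial phase there. Since $b_t/D_t\to1$,
$$\limsup_{T\to\infty}\frac{V_T}{\sum_{t\le T}D_t^{-2}}\le a^2\lambda_{c/a}.$$
Let $\varepsilon\to0$. ∎

### B.7 Proof of Corollary 1

The minimizer of $\sum_t\ell_t$ lies in the unit ball, where all gradients have norm at most $1+\kappa$. Let $m_t$ be the iterates of projected gradient descent on this ball, with step sizes $1/t$. Their static regret is at most $\frac12(1+\kappa)^2(1+\log T)$ (Hazan et al., 2007, Theorem 1). Theorem 3(a), rescaled with $G=1+\kappa$, gives the upper bound.

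Static regret is at least the regret against $m_t=0$, so the lower bound of Theorem 3(a) applies. Even without a budget, the minimax static regret for $\frac12(\theta-y_t)^2$ with $|y_t|\le1$ is $\Omega(\log T)$ (Takimoto and Warmuth, 2000). By Jensen's inequality, this also holds for randomized learners. A suitable convex combination of the two lower bounds proves the claim. ∎

### B.8 Proof of Theorem 4

**The potential.** Put $\omega=\pi/(2(D-1))\le\pi/8$ and $s_0=\omega^{-1}\arccos\sqrt\omega$. Define
$$H(s)=\begin{cases}\cos(\omega s),&|s|\le s_0,\\[2pt] \max\{0,\ \sqrt\omega-\omega\sqrt{1-\omega}\,(|s|-s_0)\},&|s|>s_0.\end{cases}$$
This continues the cosine along its tangent lines. The function $H$ is $\omega$-Lipschitz, with $0\le H\le H(0)=1$. Since $s_0\le\pi/(2\omega)-\omega^{-1/2}$, the inequality $H(s)>0$ implies
$$|s|<D-1+\omega^{-1/2}\big((1-\omega)^{-1/2}-1\big)\le D-1+\sqrt\omega<D .$$

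Let $\xi$ have mean zero, with $|\xi|\le1$ and $\mathbb E\xi^2\le1/4$. We claim that
$$\mathbb EH(s+\xi)\ge(1-\tau)H(s),\qquad\tau=\frac{\omega^2}{8(1-\sqrt\omega)}<1. \tag{9}$$

If $|s|\ge s_0+1$, then $H$ is convex on $[s-1,s+1]$, and Jensen's inequality gives (9).

Otherwise $H(s)\ge\sqrt\omega-\omega$. On $[s-1,s+1]$ we then have $H\le H(s)+\omega\le H(s)/(1-\sqrt\omega)$. The only kinks of $H$ are convex, and $H''\ge-\omega^2H$ almost everywhere. So $x\mapsto H(x)+4\tau H(s)(x-s)^2$ is convex on this interval. Jensen's inequality again gives (9).

**The forecaster.** Let $S=\sum_{s<t}(p_s-y_s)$, and suppose inductively that $H(S)>0$. Choose $p_t\in(0,1)$ solving
$$\frac{p\,H(S+p-1)}{q_t}=\frac{(1-p)\,H(S+p)}{1-q_t}.$$
A solution exists because the left side minus the right side is continuous, negative at $p=0$ and positive at $p=1$.

The common value equals the sum of the two numerators. Apply (9) to $\xi=p_t-Y$ with $Y\sim\mathrm{Bernoulli}(p_t)$. It shows that this sum is at least $(1-\tau)H(S)$. Hence, for either outcome, $H(S_t)>0$, and the excess loss of the round is at most
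$$-\log(1-\tau)+\log H(S_t)-\log H(S_{t-1}).$$
Summing gives at most $-T\log(1-\tau)$, which is the stated bound.

**The lower bound.** Take $q_t=1/2$ and independent fair outcomes, and put $\theta_t=2p_t-1$. Given $p_t$, the expected excess loss is $-\frac12\log(1-\theta_t^2)\ge\theta_t^2/2$. Moreover, $2S_t=\sum_{s\le t}\big(\theta_s-(2y_s-1)\big)$ is the gradient sum of instance (2).

For large $D$, Theorem 2 with $c=0$, $t_0=0$ and $B_t=2D/(1-\varepsilon)$ bounds the expected excess loss below by
$$(1-\varepsilon)^3\frac{\pi^2T}{32D^2}-C(0,\varepsilon).$$
Let $D\to\infty$ and $T/D^2\to\infty$, and then $\varepsilon\to0$. ∎
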